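# Function Approximation by Random Neural Networks: The Exact Effect of the Number of Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies uniform approximation on $[0,1]^s$ by Gelenbe's feedforward random neural network (GNN) and by its clamped (CGNN) and bipolar (BGNN) extensions. Gelenbe, Mao and Li proved that the extensions are universal with $s$ hidden layers. We determine the order of the best error for every number $L\ge1$ of hidden layers. If the output neurons have average potential at most $K$, the worst-case error on the Hölder ball of any order $\alpha>0$ is of exact order $[2^L(L+\ln K)]^{-\alpha}$. We also dispense with the extensions. The unmodified GNN approximates every non-negative continuous function, but no fixed number of layers suffices. Its exact order of error is $(L2^L)^{-\alpha}$ for targets bounded away from zero, and $2^{-\min(\alpha,1)L}$ for targets which may vanish.

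## 1 Introduction

In the random neural network, or GNN [1], neurons exchange excitatory and inhibitory spikes at random times. In steady state, the probability that a neuron is excited is a ratio of two affine functions of the other neurons' probabilities. The coefficients are rates, so none of them can be negative. Constructions for sigmoidal networks, or for rational networks with signed weights [2, 3], therefore do not transfer directly.

Gelenbe, Mao and Li [4] obtained universal approximation for two extensions, the CGNN and the BGNN, each of which allows one subtraction at the output. In [5] they showed that $s$ hidden layers suffice for functions of $s$ variables, without giving an error bound. Another constructive proof of universality appears in Yin's thesis and is summarized in [6]. Universality with one hidden layer can be derived from classical arguments for ridge functions [7, 8], and we claim no novelty for that qualitative fact.

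Outside the GNN literature, subtraction-free expressions of unrestricted size are known to be dense among positive continuous functions [9, 10]. Lower bounds for exact subtraction-free computation appear in [11]. Approximation barriers for shallow analytic networks with bounded coefficients appear in [12]. We know of no earlier matching bounds for the GNN or its extensions.

We prove such bounds in terms of two physical resources: the number $L$ of hidden layers and the largest average potential $K$ of an output neuron. For targets of smoothness $\alpha$, the best error has order $Q^{-\alpha}$, where

$$Q=Q(L,K)=2^L(L+\ln K). \tag{1}$$

The upper bound uses $O(Q^s)$ neurons. The lower bound allows any number of neurons and arbitrary rates. The same methods give sharp results for the GNN with no extension at all.

Section 2 describes the models. Section 3 collects the technical premises and treats one hidden layer. Section 4 proves the main result, Theorem 5, and Section 5 treats the unmodified GNN. Conclusions follow in Section 6.

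## 2 The Feedforward GNN and its Two Extensions

Let $I=[0,1]^s$. A feedforward GNN has an input layer numbered $0$, hidden layers $1,\dots,L$, and an output layer $L+1$. Input neuron $i$ has firing rate $1$ and excitation probability $q_i=x_i$. Every other neuron satisfies

$$q_i=\frac{\lambda^+(i)}{r(i)+\lambda^-(i)},\qquad \lambda^+(i)=\Lambda(i)+\sum_jq_j\omega^+(j,i),\qquad \lambda^-(i)=\lambda(i)+\sum_jq_j\omega^-(j,i), \tag{2}$$

where $j$ ranges over the earlier layers. Here $r(i)$ is the firing rate, and $\Lambda(i)$, $\lambda(i)$ are the external excitatory and inhibitory rates. All parameters are non-negative, and

$$\sum_j\,[\omega^+(i,j)+\omega^-(i,j)]\le r(i). \tag{3}$$

For non-input neurons we require, throughout $I$, a positive denominator and the stability condition $q_i<1$ of [1, 5]. The average potential of such a neuron is $A_i=q_i/(1-q_i)$. The *unmodified GNN* has one output neuron $O$, and its output is $A_O$.

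### 2.1 The CGNN and BGNN Models

The CGNN has output $y=A_O+c$, where $c$ is a real clamping constant.

The BGNN also contains negative neurons, for which $q_i=\lambda^-(i)/(r(i)+\lambda^+(i))$. For a negative neuron $j$, the weights $\omega^+(j,i)$ and $\omega^-(j,i)$ exchange roles in (2). There is one output neuron of each sign, and $y=A_+-A_-$ with $A_\pm=q_\pm/(1-q_\pm)$.

In all three models, each $q_i$ is a ratio of affine functions of earlier $q_j$ with non-negative coefficients. The result that we improve is the following.

**Theorem 1.** (Theorems 9 and 11 of [5]) *Every continuous function on $I$ is a uniform limit of CGNN outputs, and also of BGNN outputs, with at most $s$ hidden layers.*

Fix either extension. Let $\mathcal N(L,K)$ be the set of outputs of networks with at most $L$ hidden layers whose output neurons satisfy $q/(1-q)\le K$ on $I$. The number of neurons is unrestricted. All statements about $\mathcal N(L,K)$ hold for both extensions.

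## 3 Approximation of Functions of $s$ Variables with One Hidden Layer

We write $\|\cdot\|$ for the supremum norm on the domain of a function. Let $\alpha=m+\tau$, with $m\ge0$ an integer and $0<\tau\le1$. The norm $\|f\|_\alpha$ of $C^\alpha$ is the largest of the supremum norms of the derivatives of order at most $m$ and the $\tau$-Hölder constants of those of order $m$. Put

$$B_\alpha=\{f\in C^\alpha(I):\|f\|_\alpha\le1\},\qquad \beta=\min(\alpha,1).$$

Unless stated otherwise, constants $C$ depend only on $s$ and $\alpha$, and may change from line to line. The notation $U\asymp V$ means $V/C\le U\le CV$.

### 3.1 Technical Premises

We use three classical results.

- *Jackson's theorem* [13]. For $f\in C^\alpha(I)$ and $n\ge1$, some polynomial of total degree at most $n$ is within $C\|f\|_\alpha n^{-\alpha}$ of $f$. The same holds for periodic functions on $\mathbb R^s$ and real trigonometric polynomials of degree at most $n$ in each variable. "Periodic" always means $2\pi$-periodic in each variable.
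- *Bernstein's inequality* [13]. Such a trigonometric polynomial $T$ satisfies $\|\partial_iT\|\le n\|T\|$.
- *Whitney's extension theorem* [14]. A $C^\alpha$ function on a fixed cube extends to $\mathbb R^s$ with its norm increased by at most a constant factor.

The following five lemmas are proved in the Appendix. The first disposes of (3) and of stability.

A *scheme* is a finite layered list of functions on $I$. Layer $0$ consists of $x_1,\dots,x_s$. Each later function has the form

$$u=\frac{a+\sum_ja_ju_j}{b+\sum_jb_ju_j}, \tag{4}$$

where the $u_j$ belong to the preceding layer, all coefficients are non-negative, and the denominator is positive on $I$.

**Lemma 1.** *Let $S$ be a non-negative linear combination of the functions in the last layer $L\ge1$ of a scheme, and let $\eta>0$. There is a GNN with $L$ hidden layers, and one hidden neuron for each function in layers $1,\dots,L$, such that $\|A_O-S\|\le\eta$. If every constant $b$ in (4) is positive, one can have $A_O=S$.*

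The second lemma is a quantitative form of the method of differentiating a ridge function with respect to its weights [7, 8].

**Lemma 2.** *There is $C_0=C_0(s)>1$ with the following property. For each $n\ge1$ there are $(2n+1)^s$ vectors $w_j\in[0,\infty)^s$ such that every polynomial $P$ on $I$ of total degree at most $n$ admits real coefficients $b_j$ with*

$$\Big\|P-\sum_j\frac{b_j}{1+w_j\cdot x}\Big\|\le e^{-n}\|P\|,\qquad \sum_j|b_j|\le C_0^n\|P\|. \tag{5}$$

The next two lemmas will be used for deeper networks. They concern the probability densities

$$\varphi(z)=\prod_{i=1}^s\frac1{\pi\cosh z_i},\qquad \varphi_N(z)=N^s\varphi(Nz).$$

Lemma 3 rests on the classical inversion of this convolution kernel by imaginary shifts [15]. Lemma 4 uses Carathéodory's theorem in the manner of positive cubature [16]. Set $\kappa=\pi s/2$.

**Lemma 3.** *Let $F$ be periodic with $\|F\|_\alpha\le M$, and let $n\ge N\ge1$ be integers. There is a real trigonometric polynomial $G$ such that*

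$$\|\varphi_N*G-F\|\le CMn^{-\alpha},\qquad \|G-F\|\le CMN^{-\beta/2}e^{\kappa n/N}. \tag{6}$$

**Lemma 4.** *Let $N\ge1$, $B\ge1$ and $0<\eta\le1$, and let $G:\mathbb R^s\to[0,B]$ be continuous. There are at most $C(N\ln(2NB/\eta))^s$ points $a_j\in\mathbb R^s$, with weights $w_j\ge0$, such that*

$$\Big|\varphi_N*G(t)-\sum_jw_j\varphi(N(t-a_j))\Big|\le\eta\qquad(t\in[-1,1]^s).$$

The last lemma is the source of our lower bounds. It adapts the sector argument familiar from the theory of positive real functions.

**Lemma 5.** *In a GNN or BGNN with at most $L$ hidden layers, let $q(\zeta)$, $\zeta\le0$, be the excitation probability of an output neuron at $x=(e^\zeta,\frac12,\dots,\frac12)$.*

*(a) Either $q\equiv0$, or $q>0$ and $|(\ln q)'|\le2^{L+1}$ for all $\zeta\le0$.*

*(b) The function $q$ extends holomorphically to a neighbourhood of the disc $|\zeta|\le\pi2^{-L-2}$, and $|q|\le e^{2\pi}$ on this disc.*

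### 3.2 CGNN and BGNN Approximation with One Hidden Layer

We now bound both the width and the output potential of a network with one hidden layer.

**Theorem 2.** *Let $P$ be a polynomial of total degree at most $n$, where $n\ge1$. There is $y\in\mathcal N(1,C_0^n\|P\|)$, realized with at most $(2n+1)^s$ hidden neurons, such that $\|P-y\|\le e^{-n}\|P\|$. Consequently Theorem 1 holds with one hidden layer for every $s$. It fails with no hidden layer.*

**Proof:** Take $b_j$ and $w_j$ from Lemma 2, and form a scheme with one layer after the inputs:

- if $b_j\ge0$, put $u_j=1/(1+w_j\cdot x)$;
- if $b_j<0$, put $u_j=(w_j\cdot x)/(1+w_j\cdot x)$.

Let $S=\sum_j|b_j|u_j$ and $c=\sum_{b_j<0}|b_j|$. Then

$$S-c=\sum_j\frac{b_j}{1+w_j\cdot x},$$

and both $S$ and $c$ lie in $[0,C_0^n\|P\|]$. This way of absorbing negative coefficients into the clamp comes from [4, 5]. Lemma 1 realizes $S$ exactly, and the clamping constant $-c$ gives the CGNN.

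For the BGNN, replace the clamp by an isolated negative output neuron with

$$r=1,\qquad\Lambda=0,\qquad\lambda=c/(1+c), \tag{7}$$

so that $A_-=c$. Universality follows from Weierstrass' theorem, by letting $n\to\infty$ for each fixed $P$.

Without a hidden layer, $y$ is a rational function of $x_1$ with a positive denominator and a numerator of degree at most two. It changes sign at most twice, so its distance from $\cos3\pi x_1$ is at least $1$. **Q.E.D.**

## 4 Approximation with $L$ Hidden Layers

### 4.1 Construction of the Approximating Networks

As in [9], we work in logarithmic coordinates. Put

$$t(x)=(\ln(1+x_1),\dots,\ln(1+x_s)),\qquad J=t(I)=[0,\ln2]^s,\qquad d=\lceil\log_2s\rceil.$$

**Remark 1 (Periodic Extension).** *Let $f\in C^\alpha(I)$ take its values in $[v_-,v_+]$, and let $\theta>0$. There is a periodic $F$, with values in $[v_--\theta,v_++\theta]$, such that $F(t(x))=f(x)$ on $I$. Its norm $\|F\|_\alpha$ is bounded in terms of $s,\alpha,v_\pm,\theta$ and an upper bound for $\|f\|_\alpha$.*

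**Proof:** Extend $f\circ t^{-1}$ from $J$ by Whitney's theorem. Multiply by a smooth cutoff equal to $1$ on $J$ and supported in $(-\pi,\pi)^s$, and periodize. Finally compose with a fixed smooth map $\mathbb R\to[v_--\theta,v_++\theta]$ which is the identity on $[v_-,v_+]$. **Q.E.D.**

The next lemma shows that each additional layer halves the width of the kernel that a network can produce.

**Lemma 6.** *Let $L\ge d+2$ and $N=2^{L-d-2}$, and let $G,B,\eta$ be as in Lemma 4. There is an unmodified GNN with $L$ hidden layers and at most $C(N\ln(2NB/\eta))^s$ neurons such that*

$$|A_O(x)-\varphi_N*G(t(x))|\le2\eta\qquad(x\in I).$$

**Proof:** We build a scheme, writing $t=t(x)$ and using $\sigma$ for vectors of signs $\pm1$.

- Layer $1$ contains $e^{t_i}=1+x_i$ and $e^{-t_i}=1/(1+x_i)$. Regard each coordinate as a block.
- In each of the next $d$ layers, merge the blocks in pairs. For two blocks $t',t''$ and all sign vectors $\sigma',\sigma''$, form
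$$e^{\sigma'\cdot t'+\sigma''\cdot t''}=e^{\sigma'\cdot t'}/e^{-\sigma''\cdot t''}.$$
Copy the functions of an unpaired block. Layer $d+1$ then contains $e^{\sigma\cdot t}$ for every $\sigma\in\{-1,1\}^s$.
- In each of the next $L-d-2$ layers, double the exponents using $e^{2m\sigma\cdot t}=e^{m\sigma\cdot t}/e^{-m\sigma\cdot t}$. Layer $L-1$ then contains every $e^{N\sigma\cdot t}$.
- For each point $a_j$ of Lemma 4, put in layer $L$ the function
$$\varphi(N(t-a_j))=\frac{(2/\pi)^s}{\sum_\sigma e^{-N\sigma\cdot a_j}\,e^{N\sigma\cdot t}}.$$

All these functions have the form (4). The first $L-1$ layers contain at most $2^sL\le CN$ functions in total. Apply Lemma 1 to the sum in Lemma 4. **Q.E.D.**

Lemma 6 requires $G\ge0$. The factor $N^{-\beta/2}$ in (6) lets us preserve positivity up to frequencies of order $N\ln N$, rather than $N$. This is the origin of the term $L$ in the factor $L+\ln K$.

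**Lemma 7.** *Given $M\ge1$ and $0<\mu\le1$, there are $L_0$ and $C'$, depending only on $s,\alpha,M,\mu$, with the following property. Let $L\ge L_0$, $K\ge1$ and $0\le c\le K$. Let $F$ be periodic, with $\|F\|_\alpha\le M$ and $F+c\ge\mu K$. Then an unmodified GNN with $L$ hidden layers and at most $C'Q^s$ neurons satisfies*

$$|A_O(x)-c-F(t(x))|\le C'Q^{-\alpha}\qquad(x\in I).$$

**Proof:** Set

$$N=2^{L-d-2},\qquad n=\Big\lfloor\frac N\kappa\ln(KN^{\beta/4})\Big\rfloor.$$

If $L_0$ is large enough, then $n\ge N$ and $n\ge Q/C$, uniformly in $K\ge1$. Take $G$ from Lemma 3. After increasing $L_0$, we have

$$\|G-F\|\le CMKN^{-\beta/4}\le\mu K.$$

Hence $0\le G+c\le M+2K$. Since $\varphi_N$ has integral $1$, we also have

$$\|\varphi_N*(G+c)-(F+c)\|\le CMQ^{-\alpha}.$$

Apply Lemma 6 to $G+c$, with $B=M+2K$ and $\eta=Q^{-\alpha}$. The neuron count follows because $\ln(2NB/\eta)$ is at most a constant, depending on $s,\alpha,M$, times $L+\ln K$. **Q.E.D.**

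**Theorem 3.** *For all $L\ge1$, $K\ge4$ and $f\in B_\alpha$, there is $y\in\mathcal N(L,K)$, realized with at most $CQ^s$ neurons, such that $\|f-y\|\le CQ^{-\alpha}$.*

**Proof:** Remark 1 gives a periodic $F$ with $F\circ t=f$, $|F|\le3/2$ and $\|F\|_\alpha\le M$, where $M=M(s,\alpha)\ge1$. Since $K\ge4$, we have $F+K/2\ge K/8$. Use Lemma 7 with $c=K/2$ and $\mu=1/8$, and increase $L_0$ so that $C'Q^{-\alpha}\le1$ whenever $L\ge L_0$.

For $L\ge L_0$, the resulting network has $A_O\le K/2+2\le K$. The clamping constant $-K/2$, or the neuron (7), gives the required $y$.

For $L<L_0$ we have $Q\asymp\ln K$. The Jackson polynomials of $f$ have norm at most some $C_1=C_1(s,\alpha)\ge1$. If $K<C_1C_0$, then $Q\le C$ and $y=0$ suffices. Otherwise let $n\ge1$ be the largest integer with $C_1C_0^n\le K$, so that $n\asymp\ln K$. Apply Theorem 2 to the Jackson polynomial of degree $n$. The error is at most $Cn^{-\alpha}+C_1e^{-n}\le CQ^{-\alpha}$, and $(2n+1)^s\le CQ^s$. **Q.E.D.**

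### 4.2 A Matching Lower Bound

The output $y$ may have complex poles very near the real axis. We therefore clear its denominators before counting its zeros.

**Theorem 4.** *For all $L\ge1$ and $K\ge4$, there is $f\in B_\alpha$ such that $\|f-y\|\ge Q^{-\alpha}/C$ for every $y\in\mathcal N(L,K)$.*

**Proof:** For an integer $m\ge1$, to be chosen below, put

$$\nu=2^{L+4}m,\qquad \epsilon=\tfrac12\nu^{-\alpha},\qquad f(x)=\epsilon\cos(\nu(1-x_1)).$$

Then $f\in B_\alpha$. Suppose that some $y\in\mathcal N(L,K)$ satisfies $\|f-y\|\le\epsilon/2$. On the line $x=(e^\zeta,\frac12,\dots,\frac12)$ define

$$h=\begin{cases}(1-q_O)\,y=q_O+c(1-q_O)&\text{for the CGNN},\\[2pt](1-q_+)(1-q_-)\,y=q_+-q_-&\text{for the BGNN}.\end{cases}$$

By Lemma 5, $h$ is holomorphic near the disc $|\zeta|\le R$, where $R=\pi2^{-L-2}$. At $\zeta=0$ we have $y\ge\epsilon/2$, and each output neuron has $1-q\ge1/(K+1)$.

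For the CGNN, $|c|\le K+1$. Thus $|h|\le CK$ on the disc, while $h(0)\ge\epsilon/(2(K+1))$. For the BGNN, $|h|\le2e^{2\pi}$ on the disc, while $h(0)\ge\epsilon/(2(K+1)^2)$. In both cases,

$$\frac{\max_{|\zeta|\le R}|h(\zeta)|}{h(0)}\le\frac{CK^2}{\epsilon}. \tag{8}$$

At $x_1=1-k\pi/\nu$, for $k=0,\dots,m$, the output $y$ has sign $(-1)^k$. Since $|\ln(1-u)|\le2u$ for $0\le u\le1/2$, these points satisfy $|\zeta|\le2m\pi/\nu=R/2$. Hence $h$ has at least $m$ zeros in the disc of radius $R/2$. Jensen's formula and (8) give

$$2^m\le CK^2/\epsilon\le CK^22^{\alpha L}m^\alpha.$$

As $m^\alpha\le C2^{m/2}$, it follows that $m\le C_2(L+\ln K)$, with $C_2=C_2(s,\alpha)$.

Now choose $m=\lfloor C_2(L+\ln K)\rfloor+1$. No such $y$ can exist, so every error exceeds $\epsilon/2\ge Q^{-\alpha}/C$. **Q.E.D.**

Theorems 3 and 4 together give the main result.

**Theorem 5.** *Let $s\ge1$ and $\alpha>0$. For both the CGNN and the BGNN, and for all $L\ge1$ and $K\ge4$,*

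$$\sup_{f\in B_\alpha}\ \inf_{y\in\mathcal N(L,K)}\|f-y\|\ \asymp\ \big[2^L(L+\ln K)\big]^{-\alpha}, \tag{9}$$

*with constants depending only on $s$ and $\alpha$. This order is attained with $O([2^L(L+\ln K)]^s)$ neurons.*

In particular, with any fixed number of layers, including the $s$ hidden layers of Theorem 1, the smallest $K$ which guarantees error $\epsilon$ on $B_\alpha$ is $\exp(\Theta(\epsilon^{-1/\alpha}))$ as $\epsilon\to0$.

## 5 Approximation by the Unmodified GNN

We now use neither a clamp nor negative neurons. Let $e_L(f)$ be the infimum of $\|f-A_O\|$ over unmodified GNNs with at most $L$ hidden layers. Since $A_O\ge0$, only non-negative targets can be approximated. Write

$$\Omega_f(\delta)=\sup\{|f(x)-f(x')|:\ x,x'\in I,\ |x-x'|_\infty\le\delta\}.$$

**Theorem 6.** *Let $L\ge1$.*

*(a) Every continuous $f\ge0$ satisfies*

$$e_L(f)\le(3+2\ln(2s))\,\Omega_f(8s\,2^{-L}).$$

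*(b) We have $e_L(1-x_1)\ge2^{-L-5}$, so no fixed number of layers is universal. More generally,*

$$\sup\{e_L(f):f\in B_\alpha,\ f\ge0\}\asymp2^{-\min(\alpha,1)L}.$$

*(c) Every strictly positive $f\in C^\alpha(I)$ satisfies $e_L(f)\le C_f(L2^L)^{-\alpha}$, with $C_f$ independent of $L$. Moreover,*

$$\sup_{f\in B_\alpha}e_L(2+f)\asymp(L2^L)^{-\alpha}.$$

**Proof:** Every non-negative constant is the potential of an isolated output neuron. We use such networks when $L$ is small.

(a) If $L<d+2$, then $8s2^{-L}\ge1$ and the constant $f(0)$ suffices. Otherwise let $N=2^{L-d-2}$, so that $1/N\le8s2^{-L}$.

Define $G\ge0$ on $\mathbb R^s$ by projecting coordinatewise onto $J$ and then applying $f\circ t^{-1}$. The map $t^{-1}$ is $2$-Lipschitz on $J$, and $\Omega_f(u\delta)\le(1+u)\Omega_f(\delta)$. Therefore

$$\|\varphi_N*G-G\|\le\Omega_f(1/N)\int(1+2|z|_\infty)\varphi(z)\,dz.$$

The set $\{|z|_\infty>u\}$ has $\varphi$-measure at most $\min(1,2se^{-u})$. Integrating over $u$ gives $\int|z|_\infty\varphi(z)\,dz\le1+\ln(2s)$. Apply Lemma 6 and let $\eta\to0$.

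(b) The upper bound follows from (a), since $\Omega_f(\delta)\le C\delta^\beta$ for $f\in B_\alpha$.

For the lower bound take $f=(1-x_1)^\beta\in B_\alpha$. Suppose that $\|f-A_O\|\le\epsilon$, where $0<\epsilon<\frac14 2^{-\beta(L+3)}$. Put $\delta=(4\epsilon)^{1/\beta}<2^{-L-3}$. On the line of Lemma 5 we have $A_O\le\epsilon$ at $x_1=1$, and $A_O\ge3\epsilon$ at $x_1=1-\delta$. Thus $q_O$ is positive on that line, and its value at the second point exceeds its value at the first by a factor of at least

$$\frac{3\epsilon/(1+3\epsilon)}{\epsilon/(1+\epsilon)}\ge2.$$

Lemma 5(a) now gives $\ln2\le2^{L+1}|\ln(1-\delta)|\le2^{L+2}\delta<1/2$, a contradiction. Hence $e_L(f)\ge\frac14 2^{-\beta(L+3)}$. The case $\beta=1$ is the first assertion.

(c) For strictly positive $f$, Remark 1 gives a periodic extension $F\ge\frac12\min f$. Apply Lemma 7 with $c=0$, $K=1$ and $\mu=\min(1,\frac12\min f)$. Constant networks cover $L<L_0$. For targets in $2+B_\alpha$, whose values lie in $[1,3]$, all constants can be chosen uniformly.

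Conversely, take $f$ from Theorem 4 with $K=4$. If $\|2+f-A_O\|\le1$, then $A_O\le4$. Hence $A_O-2$ is a CGNN output in $\mathcal N(L,4)$, and its distance from $f$ is at least $(L2^L)^{-\alpha}/C$. **Q.E.D.**

By part (c), the least number of hidden layers with which the unmodified GNN achieves error $\epsilon$ on all of $2+B_\alpha$ is

$$\frac1\alpha\log_2\frac1\epsilon-\log_2\log_2\frac1\epsilon+O(1)\qquad(\epsilon\to0).$$

## 6 Conclusions

The theorem of [5] ties the number of layers to the number of inputs. Formula (9) gives the order of error for every number of layers, and shows how depth can be exchanged for output potential. At fixed depth, high accuracy forces an output neuron exponentially close to saturation. With depth logarithmic in $1/\epsilon$, bounded potentials suffice, and non-negative targets need neither extension.

Our constructions use firing rates which may differ by many orders of magnitude, and we have not proved their neuron counts minimal. The lower bounds use both the feedforward structure and the stability condition. They do not cover recurrent networks or networks with saturated hidden neurons.

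## Appendix: Proofs of the Technical Lemmas

**Proof of Lemma 1:** Replace each zero constant $b$ in (4) by a small positive number. The original denominators are continuous and positive on the compact set $I$. By induction on the layers, the modified functions converge uniformly to the original ones as this number tends to zero. It therefore suffices to realize $S$ exactly when every $b$ is positive.

Multiply each non-input function by a positive constant so that it is at most $1/2$, and compensate in the coefficients which use it. Append $S/(1+S)$ as layer $L+1$. For a function (4) in layer $l$, create a neuron with

- $\Lambda=\delta^la$, $\lambda=0$ and $r=\delta^lb$;
- incoming weights $\omega^+=\delta^la_j$ and $\omega^-=\delta^lb_j$.

For every $\delta>0$, equation (2) reproduces the scheme, and all non-input neurons have $q<1$. A neuron in layer $l\ge0$ has firing rate equal to a fixed positive multiple of $\delta^l$, and total outgoing weight $O(\delta^{l+1})$. Thus (3) holds for small $\delta$. Finally, $q_O=S/(1+S)$ gives $A_O=S$. **Q.E.D.**

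**Proof of Lemma 2:** The Lagrange polynomials for the nodes $0,1/D,\dots,1$ are $\ell_j(v)=\prod_{i\ne j}(Dv-i)/(j-i)$. The absolute values of all their coefficients sum to at most

$$\sum_{j=0}^D\frac{(2D)^D}{j!(D-j)!}=\frac{(4D)^D}{D!}\le(4e)^D.$$

Put $H=(4e)^s$. By tensor product interpolation, every polynomial $p(v)=\sum_kp_kv^k$ of degree at most $D$ in each variable satisfies

$$p_k=\sum_{j\in\{0,\dots,D\}^s}c_{k,j}\,p(j/D),\qquad \sum_{k,j}|c_{k,j}|\le H^D, \tag{10}$$

with $c_{k,j}$ independent of $p$. Taking $D=n$ gives $\sum_k|P_k|\le H^n\|P\|$.

Now take $D=2n$, $\delta=1/(es^2H^3)$ and $w_j=\delta j/D$. For fixed $x\in I$, let

$$p(v)=\sum_{m=0}^D(-\delta\,v\cdot x)^m.$$

For $v\in I$, this differs from $1/(1+\delta v\cdot x)$ by at most $(s\delta)^{2n}$. Its coefficients are $p_k=(-\delta)^{|k|}(|k|!/k!)x^k$ for $|k|\le D$. Define

$$b_j=\sum_{|k|\le n}P_k\,\frac{k!}{|k|!}\,(-\delta)^{-|k|}c_{k,j}.$$

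These numbers do not depend on $x$. By (10),

$$P(x)=\sum_jb_j\,p(j/D),\qquad \sum_j|b_j|\le(H^3/\delta)^n\|P\|.$$

The error in (5) is therefore at most $(H^3s^2\delta)^n\|P\|=e^{-n}\|P\|$. Take $C_0=H^3/\delta$. **Q.E.D.**

**Proof of Lemma 3:** The Fourier transform of $1/(\pi\cosh z)$ is $1/\cosh(\pi\xi/2)$. For a trigonometric polynomial $T$, put

$$UT(t)=2^{-s}\sum_{\sigma\in\{-1,1\}^s}T\Big(t+\frac{i\pi\sigma}{2N}\Big).$$

This operator multiplies $e^{ik\cdot t}$ by $\prod_j\cosh(\pi k_j/(2N))$. Hence it preserves real trigonometric polynomials, and $\varphi_N*UT=T$.

If $T$ has degree at most $m$ in each variable, Bernstein's inequality gives $\|\partial^kT\|\le m^{|k|}\|T\|$. Expanding the shifts in Taylor series yields

$$\|UT-T\|\le(e^{\kappa m/N}-1)\|T\|. \tag{11}$$

Let $T_m$ denote the Jackson polynomials of $F$, and set $G=UT_n$. The first inequality in (6) follows at once.

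For the second, put $p=\lceil\sqrt N\rceil\le N$ and write

$$G-F=(T_p-F)+(UT_p-T_p)+U(T_n-T_p).$$

By Jackson's theorem and (11), the three terms have norms at most $CMN^{-\alpha/2}$, $CMN^{-1/2}$ and $CMN^{-\alpha/2}e^{\kappa n/N}$ respectively. **Q.E.D.**

**Proof of Lemma 4:** Put

$$\psi(a)=\exp\Big(-\sum_i\max(|a_i|-2,0)\Big),\qquad v_a(t)=\frac{\varphi(N(t-a))}{\psi(a)}.$$

Then $\varphi_N*G$ is the integral of $v_a$ against the non-negative measure $N^sG(a)\psi(a)\,da$, whose mass is at most $W=6^sBN^s$.

For real $u,v$ with $|v|\le1$, we have $|\cosh(u+iv)|\ge\frac12e^{|u|}\cos1$. Consequently $v_a$ is holomorphic, with $|v_a|\le2^s$, on the set where $|\operatorname{Re}t_i|\le2$ and $|\operatorname{Im}t_i|\le1/N$ for all $i$.

Let $\rho=1+1/N$. This set contains all points with $t_i=(z_i+z_i^{-1})/2$ and $1/\rho\le|z_i|\le\rho$. Cauchy's estimate in the variables $z_i$ bounds the Chebyshev coefficient of $v_a$ with index $k$ by $4^s\rho^{-|k|}$. Let $p_a$ be the Chebyshev series truncated at degree $D$ in each variable. Since $\rho^N\ge2$, on $[-1,1]^s$ we have

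$$|v_a-p_a|\le s4^s(N+1)^s2^{-D/N}.$$

We can therefore choose $D\le CN\ln(2NB/\eta)$ so that this is at most $\eta/(3W)$ for every $a$.

The map $a\mapsto v_a$ is bounded and continuous into $C([-1,1]^s)$. Discard a tail of the measure and partition the rest finely. This gives a finite sum $\sum_jm_jv_{a_j}$ within $\eta/3$ of $\varphi_N*G$, with $m_j\ge0$ and $\sum_jm_j\le W$.

The $p_{a_j}$ lie in a real space of dimension $(D+1)^s$. By Carathéodory's theorem, there are weights $m_j'\ge0$ with the same sum, at most $(D+1)^s+1$ of them non-zero, such that $\sum_jm_j'p_{a_j}=\sum_jm_jp_{a_j}$. Hence $\sum_jm_j'v_{a_j}$ is within $\eta$ of $\varphi_N*G$. Take $w_j=m_j'/\psi(a_j)$. **Q.E.D.**

**Proof of Lemma 5:** Consider the strip $|\operatorname{Im}\zeta|<R_0$, where $R_0=\pi2^{-L-1}$. We claim that the function of each neuron in layer $l\le L+1$ extends holomorphically to the strip, and that it either vanishes identically or has no zeros and satisfies

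$$|\arg q(\zeta)|\le2^l|\operatorname{Im}\zeta|. \tag{12}$$

This holds for the inputs $e^\zeta$ and $1/2$.

For a neuron in layer $l\ge1$, the numerator and denominator are non-negative combinations of $1$ and functions from earlier layers. Every term which is not identically zero lies in the sector

$$\{z\ne0:\ |\arg z|\le2^{l-1}|\operatorname{Im}\zeta|\}.$$

Its half-angle is less than $\pi/2$, so it is closed under addition. Thus the numerator and the denominator each vanish identically or lie in this sector for every $\zeta$ in the strip. The denominator does not vanish identically. Taking the quotient proves the claim.

If an output function vanishes identically, the lemma is immediate. Otherwise its principal logarithm $g$ is holomorphic on the strip, is real on the real axis, and satisfies

$$|\operatorname{Im}g(\zeta)|\le2^{L+1}|\operatorname{Im}\zeta|<\pi.$$

The Cauchy–Riemann equations on the real axis give (a).

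For (b), the function $u=-i(g-g(0))$ satisfies $u(0)=0$ and $\operatorname{Re}u<\pi$ on $|\zeta|<R_0$. The Borel–Carathéodory inequality gives $|u(\zeta)|\le2\pi|\zeta|/(R_0-|\zeta|)$. Hence $|g-g(0)|\le2\pi$ for $|\zeta|\le R_0/2$, and there $|q|\le e^{2\pi}q(0)\le e^{2\pi}$. **Q.E.D.**
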